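# Environmental cycles and the Cheeger constant in a stochastic opinion dynamics coupled with a slow environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a stochastic, agent-level version of the opinion–environment model of Couthures, Bizyaeva, Varma, Franci and Morărescu. We work in the large-population limit, on regular networks that converge locally to a vertex-transitive graph with normalized Cheeger constant $\Phi$. Suppose that $\Phi>0$, the signal function is steep and the environment is slow. Below an explicit trust threshold, an initial consensus is never overturned. Above it, the population and the environment oscillate forever. The environmental amplitude is then close to the solution $e_*$ of $\beta|r(e_*)|=(1-\beta)\Phi$, where $\beta$ is the trust and $r$ the response function. If $\Phi=0$, as on lattices, the long-run environmental amplitude tends to zero as the environment slows down, whatever the steepness. On locally tree-like networks, we obtain the slow limit of the cycle and its thresholds exactly for every steepness.

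## I. INTRODUCTION

Feedback between behavior and the environment can produce recurrent degradation and recovery [2], [3]. In [1], such cycles are found in a network model by restricting it to synchronized opinions. The restricted system is planar and does not depend on the graph. Agents who act with some randomness, however, are never exactly synchronized: local groups dissent, and dissent can spread. This raises the question of which networks sustain the cycles, and how large the cycles are.

In this paper, we answer this question for homogeneous networks, steep signal functions and a slow environment. We let the agents observe random actions whose means are the signals of [1]. The equations of [1] are the first-moment closure of the resulting process, which we analyze without any closure.

This process is an Ising dynamics with feedback on the external field. Oscillations of such systems have been studied by mean-field approximations and simulations [4], [5], [6], and the recent paper [6] lists a treatment beyond the Curie–Weiss approximation as an open direction. For related dissipative spin systems, there are proofs on the complete graph [7] and on a chain whose temperature vanishes as its length grows [8]. We know of no earlier proof that this feedback produces lasting oscillations at fixed degree and fixed noise level.

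The closest static result is due to Jonasson and Steif [9]: on a transitive graph, two phases can coexist in a nonzero field exactly when the graph is nonamenable. At constant field, phase ordering on trees is studied in [10], and isoperimetry is linked to the spread of behaviors in [11]. These results do not give cycles. The feedback starts to withdraw the field while a reversal is still under way, so the population could stall in a mixed state. In addition, the remnants of one reversal could trigger the next one early.

Our contribution is to rule out both possibilities with two inequalities that have the same sharp constant, the Cheeger constant. For $\Phi>0$ and steep signals, this gives the trust threshold and the limiting amplitude and period (Theorem 1). For $\Phi=0$, a slow environment settles near its threshold (Theorem 2). For trees, we remove the steepness assumption (Theorem 3). In all three theorems, the population size tends to infinity first.

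Section II introduces the model, and Section III collects the tools. Section IV contains the theorems and their proofs. Section V gives examples, and Section VI concludes.

**Notation.** We write $i\sim j$ for adjacent vertices and $\partial F$ for the set of edges with exactly one endpoint in $F$. Shannon entropy, with natural logarithms, is denoted $H$. The configuration $\sigma^i$ is $\sigma$ with coordinate $i$ reversed.

## II. PROBLEM FORMULATION

Consider a $d$-regular graph $\mathcal G_N$ with $N$ vertices. If the net emission is the average signal, and time is measured in units of the opinion time constant, the model of [1] reads

$$\dot x_i=-x_i+\beta r(e)+\frac{1-\beta}{d}\sum_{j\sim i}s(x_j),\qquad \tau\dot e=-\gamma e+\frac1N\sum_i s(x_i).\tag{1}$$

Here $x_i$ is an opinion, positive values being unsustainable, and $e$ is the deviation of pollution from its threshold.

**Assumption 1.** We have $\beta\in(0,1)$, $\gamma\in(0,1]$ and $s(x)=\tanh(Kx)$ with $K>0$. The function $r:\mathbb R\to[-1,1]$ is $C^1$, odd and strictly decreasing.

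In the stochastic model, agent $i$ also holds an action $\sigma_i\in\{-1,1\}$. At the rings of an independent rate-one Poisson clock, the agent sets

$$x_i\leftarrow\beta r(e)+\frac{1-\beta}{d}\sum_{j\sim i}\sigma_j$$

and draws a new action with mean $s(x_i)$. The environment obeys $\tau\dot e=-\gamma e+N^{-1}\sum_i\sigma_i$. Initially, the actions are independent with mean $m_0\in[-1,1]$, and $e(0)=e_0\in I:=[-1/\gamma,1/\gamma]$.

Up to an exponentially decaying transient, $\mathbb Ex_i$ and $\mathbb Ee$ satisfy (1) with $s(x_j)$ and $r(e)$ replaced by their expectations. The actions follow the Ising heat-bath dynamics with coupling and field

$$J=\frac{K(1-\beta)}d,\qquad h(e)=K\beta\, r(e).$$

**Assumption 2.** There is an infinite, connected, vertex-transitive graph $\mathcal G=(\mathcal V,\mathcal E)$, with root $o$, to which $\mathcal G_N$ converges locally. That is, for each $R$, the fraction of vertices of $\mathcal G_N$ whose rooted $R$-ball is isomorphic to that of $o$ tends to one.

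This covers tori, random regular graphs, and suitable finite quotients of any Cayley graph of a residually finite group. It implies that $\mathcal G$ is unimodular [12]. The Cheeger constant and its normalized version are

$$\iota=\inf_{0<|F|<\infty}\frac{|\partial F|}{|F|},\qquad \Phi=\frac{\iota}{d}.$$

The graph $\mathcal G$ is *amenable* if $\Phi=0$.

Given a deterministic $C^1$ field $h_t$, the *driven process* is the heat-bath dynamics with that field and the initial actions above. The limit system consists of the driven process on $\mathcal G$ together with

$$h_t=h(e(t)),\qquad \tau\dot e=-\gamma e+m(t),\qquad m(t)=\mathbb E\sigma_o(t).\tag{2}$$

All agents have the same law in (2), which is the stochastic counterpart of synchronization. The system is symmetric under $(\sigma,e)\mapsto(-\sigma,-e)$.

We compare its solutions with relaxation cycles. Let $e_*\in(0,1/\gamma)$, and let $M$ be continuous and nonincreasing on $[-1/\gamma,e_*]$, with $M(e_*)>\gamma e_*$. Put

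$$v=\frac{M(e_*)-\gamma e_*}{2},\qquad \Lambda(e)=\int_{-e_*}^{e}\frac{d\xi}{M(\xi)-\gamma\xi},\qquad T=\Lambda(e_*).$$

Define $\mathbf e=\Lambda^{-1}$ on $[0,T]$, and extend it by $\mathbf e(\zeta+T)=-\mathbf e(\zeta)$.

**Definition 1.** Let $0<\delta<T$. A solution of (2) *follows the cycle $(e_*,M)$ within $\delta$* if there are times $t_0<t_1<\cdots$ such that, for every $k\ge0$, we have $|t_{k+1}-t_k-T\tau|\le\delta\tau$ and

$$|(-1)^ke(t_k+\tau\zeta)-\mathbf e(\zeta)|\le\delta\quad\text{for }0\le\zeta\le(t_{k+1}-t_k)/\tau,$$

$$|(-1)^km(t_k+\tau\zeta)-M(\mathbf e(\zeta))|\le\delta\quad\text{for }0\le\zeta\le T-\delta.$$

This controls each of infinitely many swings. It does not assert exact periodicity.

## III. PRELIMINARY RESULTS

### A. The large-population limit

We use the graphical construction [13]. Each ring carries an independent uniform mark $U\in[-1,1]$, and the new action is $+1$ if and only if $U\le\tanh(h_t+J\sum_{j\sim i}\sigma_j)$. This construction has two standard properties.

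- *Locality.* The data in the $R$-ball of $i$ determine $\sigma_i(t)$, except on an event whose probability tends to zero as $R\to\infty$. For fixed $t$ and $d$, this is uniform in the graph and the field.
- *Monotonicity.* Raising the field or the initial configuration raises $\sigma(t)$.

By locality and a second-moment bound, the average action of a driven process on $\mathcal G_N$ converges in probability to the expected action on $\mathcal G$.

**Proposition 1.** *System (2) has a unique solution, with $e(t)\in I$ and $|\tau\dot e|\le2$. For each $t$, the environment and the average action of the finite system converge in probability to $e(t)$ and $m(t)$.*

*Proof.* Run two processes with the same data and with adapted fields $h_t,h'_t$. Let $\alpha(t)$ be their disagreement probability, taken at $o$ on $\mathcal G$ and averaged over the vertices on $\mathcal G_N$. On $\mathcal G$ we only use deterministic fields. Since $\tanh$ is 1-Lipschitz,

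$$\alpha(t)\le\int_0^t\big(dJ\,\alpha(\xi)+\mathbb E|h_\xi-h'_\xi|\big)\,d\xi .$$

Gronwall's inequality and Picard iteration give existence and uniqueness. The bounds follow from $|m|\le1$.

Now compare the finite system, whose environment we call $e_N$, with the process on $\mathcal G_N$ driven by $h(e(t))$. On bounded time intervals, $\mathbb E|e_N(t)-e(t)|\le2\tau^{-1}\int_0^t\alpha+o(1)$. A second use of Gronwall's inequality proves the convergence. ∎

### B. Expansion of the reachable states

A *factor of i.i.d.* is a process obtained from independent, identically distributed vertex labels by a measurable map that commutes with the automorphisms of $\mathcal G$. Let $\mathcal M$ be the weak closure of the laws of such processes on $\{-1,1\}^{\mathcal V}$. It is compact, and it contains the law $\mu_t$ of every driven process at every time.

For an automorphism-invariant law $\mu$, put

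$$m(\mu)=\mathbb E_\mu\sigma_o,\qquad \rho(\mu)=\frac{1-m(\mu)}2,\qquad b(\mu)=\sum_{j\sim o}\mu(\sigma_o=-1,\ \sigma_j=1).$$

Thus $\rho$ is the density of minus agents, and $b$ is the number of disagreeing edges per agent. Reversing all actions leaves $b$ unchanged.

Csóka, Harangi and Virág [14, Theorem 2] proved that every finite-valued factor of i.i.d. on a unimodular transitive graph satisfies

$$\sum_{j\sim o}H(\sigma_o\mid\sigma_j)\ge\iota\,H(\sigma_o).\tag{3}$$

By continuity, (3) holds on $\mathcal M$. It implies that a sparse minority expands almost as well as a finite set, even if its clusters are infinite. A general principle of this kind is proved in [15].

**Lemma 1.** *For $\mu\in\mathcal M$ with $0<\rho<1$,*

$$b\ge\Big(\iota-\frac{2d}{\log(1/\rho)}\Big)\rho .\tag{4}$$

*If $\iota>0$, there is $\kappa=\kappa(\mathcal G)>0$ such that $b\ge\kappa\rho(1-\rho)$ on $\mathcal M$.*

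*Proof.* Let $b_j=\mu(\sigma_o=-1,\sigma_j=1)$. We bound the conditional entropy by a cross-entropy. When $\sigma_j=-1$, use the uniform law for $\sigma_o$. When $\sigma_j=1$, use the law that gives mass $\rho$ to $-1$. Then

$$H(\sigma_o\mid\sigma_j)\le\rho\log2+b_j\log\frac1\rho+(1-\rho)\log\frac1{1-\rho}\le b_j\log\frac1\rho+2\rho .$$

Summing over $j$, and using (3) with $H(\sigma_o)\ge\rho\log(1/\rho)$, gives (4).

The second bound follows from (4) when $\rho$ is near $0$, and by symmetry when $\rho$ is near $1$. On the remaining compact part of $\mathcal M$, the continuous function $b$ is positive, since $b=0$ would make the left side of (3) vanish. ∎

### C. Slow environments

A law is *Gibbs at field $h$* if, for every finite $F$, the conditional law of $\sigma_F$ given the other actions is proportional to

$$\exp\Big(J\sum_{\{i,j\}\in\mathcal E,\ \{i,j\}\cap F\neq\emptyset}\sigma_i\sigma_j+h\sum_{i\in F}\sigma_i\Big).$$

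It suffices to check this for singletons [13, Ch. IV]. Let $\mathcal M_e$ be the set of laws in $\mathcal M$ that are Gibbs at field $h(e)$.

We use Holley's free-energy method [16]. As in [17], we apply it on the finite graphs, where there are no boundary terms. Let $\nu_t$ be the law of a driven process on $\mathcal G_N$, and let $m_N,\rho_N,b_N$ be the vertex averages corresponding to $m,\rho,b$. Define

$$P_N(t)=\frac1N\Big[H(\nu_t)+\mathbb E_{\nu_t}\Big(J\sum_{\text{edges }\{i,j\}}\sigma_i\sigma_j+h_t\sum_i\sigma_i\Big)\Big].$$

The flip rates are $c_i^h(\sigma)=\frac12[1-\sigma_i\tanh(h+J\sum_{j\sim i}\sigma_j)]$. Put $a_i(\sigma)=\nu_t(\sigma)c_i^{h_t}(\sigma)$, so that $\dot\nu_t(\sigma)=\sum_i[a_i(\sigma^i)-a_i(\sigma)]$. For $t>0$, detailed balance gives

$$\dot P_N=\dot h_t\,m_N+D_N,\qquad D_N=\frac1{2N}\sum_{i,\sigma}\big(a_i(\sigma)-a_i(\sigma^i)\big)\log\frac{a_i(\sigma)}{a_i(\sigma^i)}\ge0 .\tag{5}$$

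**Proposition 2.** *Let $\mathcal C\subset\mathcal M\times I$ be closed and contain no pair $(\mu,e)$ with $\mu\in\mathcal M_e$. There is a constant $C$, independent of $\tau,m_0,e_0$, such that in any time interval of length $\tau$ the pair $(\mu_t,e(t))$ spends time at most $C$ in $\mathcal C$.*

*Proof.* We have $|P_N|\le\log2+2K$ and $|\dot h_t|\le2K\max_I|r'|/\tau$. By (5), the integral of $D_N$ over an interval of length $\tau$ is bounded by a constant $C_0$ independent of $N,\tau,m_0,e_0$.

The inequality $(a-a')\log(a/a')\ge2(a-a')^2/(a+a')$ and Cauchy–Schwarz give

$$\frac1N\sum_i\Big(\sum_\sigma|a_i(\sigma)-a_i(\sigma^i)|\Big)^2\le2D_N .$$

For $R\ge1$, define

$$\Delta_R(\mu,e)=\sum_\omega\big|\mu(\omega)c_o^{h(e)}(\omega)-\mu(\omega^o)c_o^{h(e)}(\omega^o)\big|,$$

where $\omega$ runs over the configurations on the $R$-ball of $o$. Taking marginals does not increase an $\ell^1$ norm. Locality and Assumption 2 therefore give $\Delta_R(\mu_t,e(t))^2\le2\liminf_ND_N(t)$. By Fatou's lemma, the integral of $\Delta_R^2$ over the interval is at most $2C_0$.

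The functions $\Delta_R$ are continuous and nondecreasing in $R$. They all vanish exactly when $\mu\in\mathcal M_e$. By compactness, one of them has a positive minimum on $\mathcal C$, and the claim follows. ∎

## IV. ANALYSIS OF THE COUPLED DYNAMICS

### A. Equilibria and their stability

Lemma 1 bounds disagreement from below. At equilibrium there is an upper bound with the same constant $\iota$.

**Lemma 2.** *Every invariant Gibbs law at field $h$ satisfies*

$$b\le\Big(\iota-\frac hJ\Big)\rho+\frac{\log2}{2J}\qquad\text{and}\qquad hm\ge-J\iota .\tag{6}$$

*Proof.* Fix a finite set $F$, and let $\pi$ be the conditional law of $\sigma_F$ given the other actions. Let $S$ be the set of minus agents in $F$. Let $n_+$ count the edges from $S$ to plus agents, and let $n_-$ count the edges from $S$ to minus agents outside $F$. Then

$$\pi(S)=Z^{-1}\exp(-2JW),\qquad W=\frac hJ|S|+n_+-n_- .$$

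Since $W=0$ when $S$ is empty, $Z\ge1$. Hence $2J\,\mathbb E_\pi W=H(\pi)-\log Z\le|F|\log2$.

Invariance gives $\mathbb E|S|=\rho|F|$ and $\mathbb En_+=b|F|$. Every edge counted by $n_-$ lies in $\partial F$ and has a minus endpoint in $F$, so $\mathbb En_-\le\rho|\partial F|$. Dividing by $|F|$ and optimizing over $F$ proves the first inequality.

For the second, nonnegativity of relative entropy gives

$$0\le\mathbb E\log\frac{\pi(\sigma_F)}{\pi(-\sigma_F)}\le2hm|F|+2J|\partial F|,$$

and we optimize over $F$ again. ∎

The next lemma shows that the remnants of a reversal cannot start the next one early.

**Lemma 3.** *Let $a,\Theta,\varepsilon>0$. There are $\eta\in(0,\varepsilon)$ and $J_0$ such that the following holds for every driven process on $\mathcal G$ with $J\ge J_0$. Suppose that $h_t$ is nonincreasing on $[t',t'']$, that $-\iota+a\le h_t/J\le\Theta$ there, and that $m(t')\ge1-\eta$. Then $m>1-\varepsilon$ on $[t',t'']$.*

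*Proof.* By (5), the quantity

$$P_N-h_t=\frac{dJ}2+\frac{H(\nu_t)}N-2J\Big(b_N+\frac{h_t}J\rho_N\Big)$$

has derivative at least $\dot h_t(m_N-1)\ge0$. We use $0\le H(\nu_t)\le N\log2$ and $b\le d\rho$, and let $N\to\infty$. This gives, on $[t',t'']$,

$$b(\mu_t)+\frac{h_t}J\rho(\mu_t)\le\frac{(d+\Theta)\eta}2+\frac{\log2}{2J}.\tag{7}$$

Choose $\rho_1\in(0,\min(1,\varepsilon)/2)$ with $2d/\log(1/\rho_1)\le a/2$. If $\rho(\mu_t)=\rho_1$, then (4) makes the left side of (7) at least $a\rho_1/2$. Choose $\eta<\rho_1$ and $J_0$ so that the right side is smaller than this. By continuity, $\rho(\mu_t)$ stays below $\rho_1$. ∎

### B. A criterion for cycles

Fix a cycle $(e_*,M)$ and numbers $0<\eta<\varepsilon$. We introduce a switching condition and a holding condition.

**(S)** If $e\le-e_*+2\varepsilon$ and $\mu\in\mathcal M_e$, then at least one of the following holds:

- $|m(\mu)-M(e)|<\eta$;
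- $e>-e_*-\varepsilon$ and $m(\mu)<\gamma e-v$.

**(H)** For all large $\tau$, every solution has the following property. Suppose that $\sqrt\tau\le t'\le t''$, that $\tau\dot e\ge v$ on $[t',t'']$, and that

$$e(t')\le-e_*+2\varepsilon,\qquad |m(t')-M(e(t'))|<\eta,\qquad e(t'')\le e_*-\varepsilon .$$

Then $|m(t'')-M(e(t''))|<\varepsilon$.

**Proposition 3.** *For each $\delta\in(0,T)$ there is $\varepsilon_0>0$, depending only on $\delta,\gamma,e_*,M$, with the following property. Fix $K$, and suppose that (S) and (H) hold for some $\eta<\varepsilon<\varepsilon_0$. Then, for all large $\tau$, every solution with $|e(t)|\ge e_*-\varepsilon$ at some time follows the cycle within $\delta$.*

*Proof.* Take $\varepsilon_0\le\frac13\min(v,e_*,1/\gamma-e_*)$. Let $\mathcal C$ be the set of pairs with $e\le-e_*+2\varepsilon$ that violate both alternatives in (S). This set is closed, and Proposition 2 applies to it. Call a time $t$ *good* if

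$$t\ge\sqrt\tau,\qquad|e(t)+e_*|\le2\varepsilon,\qquad|m(t)-M(e(t))|<\eta .$$

*Step 1: entry.* By symmetry, we may assume that $e\le-e_*+\varepsilon$ at some time. While $e<-e_*-\varepsilon$, we have $\tau\dot e\ge2v-\eta\ge v$ outside $\mathcal C$. For large $\tau$, the environment then gains at least $v/2$ in each interval of length $\tau$. Hence $|e(t')+e_*|\le\varepsilon$ at some time $t'$.

*Step 2: switching.* We claim that any such $t'$ is followed by a good time in $[t',t'+3\varepsilon\tau/v]$. Suppose not. While $|e+e_*|\le2\varepsilon$, the second alternative in (S) then holds outside a set of times of measure at most $C+\sqrt\tau$. Since $|\tau\dot e|\le2$, we obtain

$$-e_*-\varepsilon-o(1)\le e(t)\le-e_*+\varepsilon-\frac{v(t-t')}\tau+o(1)\qquad(\tau\to\infty).$$

These bounds keep $e$ strictly inside the window $|e+e_*|\le2\varepsilon$, so they hold on the whole interval. At its right endpoint they contradict each other.

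*Step 3: holding.* Starting from a good time, let $t''$ be the first time at which $|m-M(e)|=\varepsilon$ or $e=e_*-\varepsilon$. Until then, $\tau\dot e\ge2v-\varepsilon\ge v$, so $t''$ is finite. Condition (H) excludes the first possibility. Thus $e(t'')=e_*-\varepsilon$, and Step 2 applies to the reflected solution $(-\sigma,-e)$.

*Step 4: iteration.* We obtain times $t_0<t_1<\cdots$ that are good alternately for the solution and for its reflection. The same $\varepsilon$ and $\eta$ serve for every swing.

During a holding phase, $\tau\frac d{dt}\Lambda((-1)^ke)=1+O(\varepsilon)$. The phase therefore lasts $(T+O(\varepsilon))\tau$. Since $\Lambda$ is bi-Lipschitz, $(-1)^ke(t_k+\tau\zeta)=\mathbf e(\zeta)+O(\varepsilon)$ during this phase. The switching phase that follows lasts $O(\varepsilon)\tau$, so the estimate extends to it. The implied constants depend only on $\gamma,e_*,M$. The bound on $m$ follows from Step 3 and the uniform continuity of $M$. It remains to take $\varepsilon_0$ small enough. ∎

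### C. The role of the Cheeger constant

Define the trust threshold

$$\beta_*=\frac{\Phi}{\Phi+|r(1/\gamma)|}.$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $\Phi>0$. Fix $\beta\ne\beta_*$. For every small $\delta>0$ there is $K_0$ such that the following holds for each $K\ge K_0$.*

1. *If $\beta<\beta_*$ and $m_0=1$, then $m(t)\ge1-\delta$ for all $t\ge0$, whatever $\tau$ and $e_0$.*
2. *If $\beta>\beta_*$, let $e_*\in(0,1/\gamma)$ solve*

$$\beta\,|r(e_*)|=(1-\beta)\,\Phi .\tag{8}$$

*Then, for all $\tau\ge\tau_0(K,\delta)$, every solution of (2) with $|m_0|=1$ or $|e_0|\ge e_*$ follows the cycle $(e_*,M\equiv1)$ within $\delta$. In units of $\tau$, the half-period of this cycle is*

$$T=\frac1\gamma\log\frac{1+\gamma e_*}{1-\gamma e_*}.$$

*Proof.* The ratio $\theta(e)=h(e)/J=d\beta r(e)/(1-\beta)$ is strictly decreasing and does not depend on $K$. Put $\Theta=\theta(-1/\gamma)$.

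If $\beta<\beta_*$, then $a=\iota+\theta(1/\gamma)$ is positive. By monotonicity, the solution dominates the process driven by the constant field $h(1/\gamma)$. Lemma 3, applied to that process, proves the first statement.

Now let $\beta>\beta_*$. Then $\theta(\pm e_*)=\mp\iota$ and $2v=1-\gamma e_*$. We choose the constants in the order $\varepsilon,\eta,K_0,\tau_0$. First, take $\varepsilon<\varepsilon_0$ with

$$\iota-\theta(-e_*+2\varepsilon)\le\kappa v/8 .$$

Next, take $\eta$ from Lemma 3 with $a=\iota+\theta(e_*-\varepsilon)>0$. The field decreases whenever $e$ increases, so (H) holds for all large $K$.

To check (S), let $e\le-e_*+2\varepsilon$ and $\mu\in\mathcal M_e$. Lemmas 1 and 2 give

$$\rho\,\big[\kappa(1-\rho)+\theta(e)-\iota\big]\le\frac{\log2}{2J}.\tag{9}$$

Suppose that the second alternative in (S) fails. If $e\le-e_*-\varepsilon$, the bracket in (9) is at least $\theta(-e_*-\varepsilon)-\iota>0$. Otherwise,

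$$m(\mu)\ge\gamma e-v\ge-1+v-\gamma\varepsilon\ge-1+v/2 .$$

In that case $1-\rho\ge v/4$, and the bracket is at least $\kappa v/8$. Both lower bounds are independent of $K$. For large $K$, inequality (9) therefore forces $2\rho<\eta$, which is the first alternative.

Proposition 3 now covers every solution that reaches $|e|\ge e_*-\varepsilon$. If $m_0=1$ and $|e_0|<e_*-\varepsilon$, Lemma 3 applies from time zero. The argument of Step 3 then shows that $e$ reaches $e_*-\varepsilon$. The case $m_0=-1$ is symmetric. ∎

Equation (8) is a balance of pressures. A consensus breaks when the environmental pressure $\beta|r(e)|$ equals the social pressure on the best-insulated groups, whose members have only a fraction $\Phi$ of their contacts outside the group. The folds of the synchronized system of [1] correspond, as $K\to\infty$, to (8) with $\Phi$ replaced by $1$.

**Remark 1.** Some condition on the initial state is necessary: by symmetry, $m_0=e_0=0$ gives $m\equiv e\equiv0$.

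On amenable networks, neither a large environmental cycle nor a lasting deviation is possible when the environment is slow.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that $\Phi=0$. For every $K$, $\beta$ and $\delta>0$, there is $\tau_0$ such that, for $\tau\ge\tau_0$, every solution of (2) satisfies*

$$|e(t)|\le|e_0|\exp(-\gamma t/\tau)+\delta\qquad\text{for all }t\ge0 .\tag{10}$$

*Proof.* By (6), $h(e)m(\mu)\ge0$ for $\mu\in\mathcal M_e$. Since $h(e)$ and $e$ have opposite signs, $e\,m(\mu)\le0$. Proposition 2 thus applies to $\mathcal C=\{e\,m(\mu)\ge\varepsilon\}$ for any $\varepsilon>0$. Along a solution,

$$\tau\frac{d}{dt}e^2\le-2\gamma e^2+2\varepsilon+\frac2\gamma\mathbf 1_{\mathcal C}(\mu_t,e(t)).$$

Integrating over successive intervals of length $\tau$ gives

$$e(t)^2\le e_0^2\exp(-2\gamma t/\tau)+\frac\varepsilon\gamma+\frac{2C}{\gamma\tau(1-\exp(-2\gamma))}.$$

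Take $\varepsilon$ small and then $\tau$ large. ∎

**Remark 2.** Theorem 2 concerns the environment only. It allows the mean action to oscillate on time scales shorter than $\tau$, so it does not conflict with the lattice simulations in [5].

### D. Locally tree-like networks at every steepness

Let $\mathcal G$ be the $d$-regular tree, with $d\ge3$. Define the usual Bethe functions

$$g(y)=\operatorname{artanh}(\tanh J\tanh y),\qquad \hat h(y)=y-(d-1)g(y),\qquad \hat m(y)=\tanh(y+g(y)).$$

Let $y^-(h)$ and $y^+(h)$ be the smallest and largest solutions of $\hat h(y)=h$. The maximal Gibbs law has mean action $m^+(h)=\hat m(y^+(h))$. In a constant field $h$, the mean action of the process started from all plus decreases to $m^+(h)$ [13].

The function $g'$ is even and strictly decreasing in $|y|$. If $(d-1)\tanh J\le1$, then $\hat h$ is strictly increasing. Otherwise, $\hat h$ has a local maximum at $-y_c$ and a local minimum at $y_c>0$, where

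$$\tanh^2y_c=\frac{(d-1)\tanh J-1}{\tanh J\,(d-1-\tanh J)} .$$

In this case, put $h_c=-\hat h(y_c)>0$ and $m_c=\hat m(y_c)$. The function $m^+$ is continuous and increasing on $[-h_c,\infty)$, with $m^+(-h_c)=m_c$.

We first exclude mixed equilibria near the fold.

**Lemma 4.** *Every invariant Gibbs law at field $h$ satisfies $\hat m(y^-(h))\le m(\mu)\le m^+(h)$. Suppose moreover that $(d-1)\tanh J>1$ and $h_n\to h_c$. If $\mu_n\in\mathcal M$ is Gibbs at field $h_n$ and $m(\mu_n)\ne m^+(h_n)$, then $m(\mu_n)\to-m_c$.*

*Proof. Step 1: messages.* Condition a Gibbs law on the outside of a large ball. For an edge inside the ball, the law of $(\sigma_i,\sigma_j)$ is proportional to $\exp(J\sigma_i\sigma_j+y_{ij}\sigma_i+y_{ji}\sigma_j)$, where

$$y_{ij}=h+\sum_{k\sim i,\ k\ne j}g(y_{ki}).\tag{11}$$

By backward martingale convergence, the same holds given the tail $\sigma$-field. The limiting messages $y_{ij}$ are bounded, equivariant, measurable functions of $\sigma$, and $m(\mu)=\mathbb E\tanh(y_{ij}+g(y_{ji}))$.

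By (11), their supremum $\bar y$ satisfies $\hat h(\bar y)\le h$, so $\bar y\le y^+(h)$. Likewise, their infimum is at least $y^-(h)$. This proves the first statement.

*Step 2: the recursion near the fold.* Under $\mu_n$, set $z_{ij}=y^+(h_n)-y_{ij}\ge0$. Then

$$z_{ij}=\frac1{d-1}\sum_{k\sim i,\ k\ne j}q_{h_n}(z_{ki})\,z_{ki},\qquad q_h(z)=1-\frac{h-\hat h(y^+(h)-z)}{z}.\tag{12}$$

The function $q_h$ extends continuously to $z=0$, with value $(d-1)g'(y^+(h))$. Also, $q_{h_n}\to q:=q_{h_c}$ uniformly on bounded sets. The shape of $\hat h$ shows that $q\le1$ on $[0,\infty)$, with equality only at $z_c=y^+(h_c)+y_c$.

*Step 3: concentration.* Put $f_i=\max_{j\sim i}z_{ij}$ and $\bar f_n=\mathbb Ef_o$. Our hypothesis gives $\bar f_n>0$.

By [18, Theorems 2.2 and 3.1], every square-integrable factor of i.i.d. $X$ on the tree satisfies

$$|\operatorname{Cov}(X_i,X_j)|\le(L+1)(d-1)^{-L/2}\operatorname{Var}X_o,\qquad L=\operatorname{dist}(i,j).$$

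By weak convergence, this holds for local equivariant functions of $\sigma$ under any law in $\mathcal M$. It then holds for $f$, because $f_i$ is the $L^2$ limit of its conditional expectations given the actions in balls around $i$.

Fix $\ell\ge1$. For $j\sim o$, let $A_j$ be the average of $f$ over the $(d-1)^\ell$ vertices at distance $\ell$ from $o$ that are not reached through $j$. The covariance bound gives $\|A_j-\bar f_n\|_2\le\lambda_\ell\|f_o\|_2$, where $\lambda_\ell\to0$ and $\lambda_\ell$ does not depend on $n$. Iterating (12) $\ell$ times gives $z_{oj}\le(1+o(1))A_j$ as $n\to\infty$. Therefore

$$\|f_o\|_2\le(1+o(1))\big(\bar f_n+d\lambda_\ell\|f_o\|_2\big).$$

Letting $n\to\infty$ and then $\ell\to\infty$ shows that $\|f_o\|_2/\bar f_n\to1$. Hence $f_o/\bar f_n\to1$ in $L^2$.

*Step 4: identification.* All the messages have the same law. Taking expectations in (12) therefore gives

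$$\mathbb E\sum_{j\sim o}z_{oj}\big(1-q(z_{oj})\big)=o(\bar f_n).$$

Every term is nonnegative. Consequently, the distance from each $z_{ij}$ to $\{0,z_c\}$ tends to zero in probability. One of the terms is $f_o(1-q(f_o))$, so Step 3 also gives $q(f_o)\to1$, that is, $f_o\to z_c$ in probability.

By (12), with probability tending to one, each $z_{oj}$ and the $d-1$ incoming values that determine it are near the same point of $\{0,z_c\}$. Since $d\ge3$, any two of these sets of incoming values overlap. All $2d$ values at $o$ are thus near the same point, which must be $z_c$. Hence $y_{ij}\to-y_c$ in probability, and $m(\mu_n)\to-m_c$. ∎

For the holding condition we need a sharp upper bound on $P_N$. Define

$$\psi(m)=\max_\nu\Big\{\frac d2\big(H(\nu)+J\,\mathbb E_\nu[\sigma\sigma']\big)-(d-1)H(\nu_1)\Big\},$$

where $\nu$ runs over the symmetric laws on $\{-1,1\}^2$ whose marginal $\nu_1$ has mean $m$. This function is continuous on $[-1,1]$, and $\psi(1)=dJ/2$.

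For $m=\hat m(y)$, the maximizer is proportional to $\exp(J\sigma\sigma'+y(\sigma+\sigma'))$. Differentiating gives

$$\psi'(\hat m(y))=-dy+(d-1)(y+g(y))=-\hat h(y).\tag{13}$$

Suppose that $(d-1)\tanh J>1$. For $h>-h_c$, put $p(h)=\psi(m^+(h))+hm^+(h)$. By (13), $p'=m^+$, and $m^+(h)$ is the unique maximizer of $\psi(m)+hm$ on $(m_c,1)$. The next lemma collects standard facts about this Bethe free energy.

**Lemma 5.** *Let $(d-1)\tanh J>1$. There is a sequence $\mathcal G_N$, converging locally to the tree, on which every driven process satisfies*

$$\limsup_NP_N(t)\le\psi(m(t))+h_tm(t).\tag{14}$$

*For $h>0$, the Ising measure on $\mathcal G_N$ has mean action tending to $m^+(h)$, and its partition function satisfies $N^{-1}\log Z_N(h)\to p(h)$.*

*Proof.* In the configuration model, Stirling's formula shows that the expected number of configurations with empirical edge law $\nu$ is

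$$\exp\Big(N\Big[\frac d2H(\nu)-(d-1)H(\nu_1)\Big]+O(\log N)\Big).$$

There are $O(N^2)$ possible laws $\nu$. The graph is simple with probability bounded away from zero, and it converges locally to the tree in probability. By Markov's inequality, we can choose a locally convergent sequence of simple graphs such that, uniformly in $m$,

$$\sum_{\sigma:\ \bar\sigma=m}\exp\Big(J\sum_{\text{edges }\{i,j\}}\sigma_i\sigma_j\Big)\le\exp\big(N\psi(m)+o(N)\big),\qquad\bar\sigma=\frac1N\sum_i\sigma_i .$$

Conditioning on $\bar\sigma$ reduces entropy by at most $\log(N+1)$. The Gibbs variational inequality then gives $P_N\le\mathbb E[\psi(\bar\sigma)+h_t\bar\sigma]+o(1)$. Since $\bar\sigma\to m(t)$ in probability, (14) follows.

For $h>0$, convergence of the Ising mean action to $m^+(h)$ on locally tree-like graphs is a theorem of Dembo and Montanari [19]. Both $N^{-1}\log Z_N(h)$ and $p(h)$ equal $h+dJ/2+o(1)$ as $h\to\infty$, uniformly in $N$. Integrating their derivatives in $h$ proves the last claim. ∎

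**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and that $\mathcal G$ is the $d$-regular tree, $d\ge3$. Fix any $K>0$, $\beta\in(0,1)$ and small $\delta>0$. The following holds for all sufficiently large $\tau$.*

1. *If $(d-1)\tanh J\le1$, every solution of (2) satisfies (10).*
2. *If $(d-1)\tanh J>1$ and $K\beta|r(m_c/\gamma)|<h_c$, every solution with $m_0=1$ and $e_0\le0$ satisfies $m(t)>m_c$ for all $t\ge0$.*
3. *If $(d-1)\tanh J>1$ and $K\beta|r(m_c/\gamma)|>h_c$, let $e_*>0$ solve $K\beta|r(e_*)|=h_c$, and put $M(e)=m^+(h(e))$. Every solution with $|m_0|=1$ or $|e_0|\ge e_*$ follows the cycle $(e_*,M)$ within $\delta$.*

*Proof. Case 1.* Here $y^-(h)=y^+(h)$, and this number has the sign of $h$. Lemma 4 gives $hm(\mu)\ge0$ for invariant Gibbs laws, which is all that the proof of Theorem 2 uses.

*Case 2.* The function $m^+(h(e))-\gamma e$ is negative at the right endpoint of the interval $\{e\in I:h(e)\ge-h_c\}$. We can thus choose $0<e_1<e_2\le1/\gamma$ and $c>0$ such that $h(e_2)>-h_c$ and this function is at most $-2c$ on $[e_1,e_2]$.

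By Lemma 4, Proposition 2 applies to the set $\{e\in[e_1,e_2],\ m(\mu)-\gamma e\ge-c\}$. An upward crossing of $[e_1,e_2]$ of duration $L$ would give

$$\tau(e_2-e_1)\le-cL+(2+c)C(1+L/\tau),$$

which is impossible for large $\tau$. Hence $e(t)<e_2$ for all $t$, and monotonicity gives $m(t)\ge m^+(h(e_2))>m_c$.

*Case 3.* The hypothesis gives $2v=m_c-\gamma e_*>0$. We check the conditions of Proposition 3.

If $e<-e_*$, then $h(e)>h_c$ and $y^-=y^+$, so every $\mu\in\mathcal M_e$ has $m(\mu)=M(e)$. If $-e_*\le e\le-e_*+2\varepsilon$ and $\varepsilon$ is small, Lemma 4 gives either $m(\mu)=M(e)$ or $m(\mu)<-m_c+v\le\gamma e-v$. Fix such an $\varepsilon<\varepsilon_0$. Then (S) holds for every $\eta>0$.

We turn to (H). System (2) depends only on the tree, so we may work with the graphs of Lemma 5. The fields involved lie in $[h(e_*-\varepsilon),K]$, a compact subset of $(-h_c,\infty)$. By (13), there are $\varepsilon_1\in(0,\varepsilon)$ and $w>0$ such that, for these fields,

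$$\psi(m)+hm\le p(h)-3w\qquad\text{whenever }|m-m^+(h)|=\varepsilon_1 .\tag{15}$$

Let $[t',t'']$ be as in (H). We claim that, for small $\eta<\varepsilon_1$ and large $\tau$,

$$\liminf_NP_N(t')\ge p(h_{t'})-w .\tag{16}$$

Let $\tilde h$ be the maximum of the field on $[t'-\sqrt\tau,t']$. It equals $h_{t'}+O(\tau^{-1/2})$ and lies in a fixed compact subset of $(0,\infty)$. On this time interval, run two more processes on $\mathcal G_N$ with the same clocks and marks and with constant field $\tilde h$. Start the first from all plus and the second from the Ising measure. The first dominates both the second and the driven process.

As $N\to\infty$, the three mean actions at time $t'$ converge. The driven limit is within $\eta$ of $m^+(h_{t'})$. The other two limits are $m^+(h_{t'})+o(1)$ as $\tau\to\infty$, by Dini's theorem and Lemma 5 respectively. In the limit, the driven and stationary configurations therefore differ on an expected fraction of vertices of at most $\eta+o(1)$.

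Their entropies per vertex differ by at most the binary entropy of that fraction. Their energies per vertex differ by $O(\eta)+o(1)$. For the stationary law, the functional $P_N$ equals $N^{-1}\log Z_N(\tilde h)$, which tends to $p(\tilde h)$. This proves (16).

On $[t',t'']$ the field decreases. By (5) and $p'=m^+$,

$$\frac d{dt}\big(P_N-p(h_t)\big)\ge-|\dot h_t|\,\big(m_N-m^+(h_t)\big)_+ .$$

The interval has length at most $2\tau/(\gamma v)$. By Lemma 4, Proposition 2 applies to the set $\{e\le e_*,\ m(\mu)\ge M(e)+w/(4K)\}$. Hence, for large $\tau$,

$$\int_{t'}^{t''}|\dot h_t|\,\big(m(t)-m^+(h_t)\big)_+dt\le\frac w2+O(1/\tau)\le w .$$

Together with (14) and (16), this gives $\psi(m(t))+h_tm(t)\ge p(h_t)-2w$ on $[t',t'']$. By (15) and continuity, $|m-M(e)|$ never reaches $\varepsilon_1$. This proves (H).

Finally, let $m_0=1$ and $|e_0|<e_*-\varepsilon$. As long as $e$ has been nondecreasing, all past fields are at least $h_t$, so monotonicity gives $m(t)\ge M(e(t))$. By continuity, $\tau\dot e\ge2v$ persists until $e=e_*-\varepsilon$. The case $m_0=-1$ is symmetric, and Proposition 3 concludes the proof. ∎

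## V. EXAMPLES

*Two networks of the same degree.* Take $K=3$, $r(e)=-\tanh(3e)$ and $\gamma=0.2$, as in [1], with a slow environment. For random 4-regular graphs, evaluating the conditions of Theorem 3 gives cycles for $\beta$ between approximately $0.13$ and $0.54$. For two-dimensional tori, which also have degree four, Theorem 2 gives a vanishing environmental amplitude for every $\beta$. The synchronized reduction of (1) is the same for both networks.

*The upper trust threshold.* On the tree, the first regime of Theorem 3 is

$$\beta\ge1-\frac dK\operatorname{artanh}\frac1{d-1}.$$

As $d\to\infty$, this bound tends to $1-1/K$. That is the limit as $\tau\to\infty$ of the Hopf condition $\gamma=\tau((1-\beta)K-1)$ of [1].

*Clustering.* Suppose that each agent belongs to $c\ge2$ cliques of size $k$, joined in a tree-like way, so that $d=c(k-1)$. A finite set $F$ spans at most $k(|F|-1)/2$ edges, with equality for connected unions of cliques. Hence $\Phi=1-k/d$. At fixed degree, and in the regime of Theorem 1, larger cliques lower the trust needed to overturn a consensus and make the cycles smaller and shorter.

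## VI. CONCLUSIONS

For large homogeneous networks of randomly acting agents with steep signals and a slow environment, the Cheeger constant decides whether large environmental cycles can occur. When they do, it determines their trust threshold and their limiting amplitude and period. On locally tree-like networks, the slow limit is explicit for every steepness.

We have not proved that an exactly periodic solution exists, and we give no estimate of $\tau_0$. The borderline cases in Theorems 1 and 3 remain open, as does the case of moderate steepness on nonamenable graphs other than trees.
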